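# Threshold Dependence of the Value in Zero-Sum Stopping Games with Probability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum stochastic game with countably many states, finite action sets and positive rewards. It ends when a player quits or a target set is entered, and the target set is assumed to be reached almost surely under all policies. The payoff is the probability that the total reward reaches a threshold. Since the total reward takes only countably many values, we ask whether the value is a pure jump function of the threshold. First, we bound the continuous part of the value by a capacity determined by the transition probabilities. The bound is exact if rewards may depend on the history and include a random last payment. Second, we prove a dichotomy for games in which the players have at most $k_1$ and $k_2$ actions and a Lyapunov condition holds with rate $\rho$ and finite sublevel sets. If $k_1k_2\rho\le1$, the value is always a pure jump function. If $k_1k_2\rho>1$, the tail function of every probability distribution on $[0,\infty)$ is the value of such a game. Third, we show that the continuous part governs finite approximation in the threshold, and we find the best approximation exponent when $k_1k_2\rho<1$ and the number of successors is bounded. Finally, we exhibit a stable queueing game with rational data whose value is singular continuous on an interval.

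## 1. Introduction

Stochastic games (Shapley, 1953) describe two opponents who jointly steer a random system. When meeting a target matters more than the average outcome, a natural payoff is the probability that the total reward reaches a given threshold. The value is then a function of the threshold, and it plays for the game the role that a distribution function plays for a random variable.

For discounted Markov decision processes, this criterion was studied by White (1993) and by Wu and Lin (1999), who showed that the optimal value is a distribution function of the threshold. Ohtsubo (2004) treated undiscounted processes with a target set. In finite models with a finite horizon the value is a step function, and algorithms for quantile criteria exploit this (Li et al., 2022). Huang et al. (2017) established the Shapley equation for zero-sum games. Most recently, Wen et al. (2026) allowed both players to quit. They proved that the value and a Nash equilibrium exist, and under a Lyapunov condition they approximated the game by truncations with explicit error bounds.

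Wen et al. keep the threshold fixed, and note that it may be set by a contract designer or a regulator. Such a designer will want to know which values can be obtained by varying it. The game ends almost surely, so the total reward takes countably many values. Under any fixed pair of strategies the payoff is therefore a pure jump function of the threshold, and its range has Lebesgue measure zero. Is the same true of the value? To our knowledge this question has not been considered, and it is our first motivation.

The familiar continuous examples rely on uncountably many outcomes. Discounted sums are accumulated along infinite paths (see Bertrand et al., 2026, for a test of atomlessness in Markov chains), and the gambler of Dubins and Savage (1965) has a continuum of stakes. Neither source is available here, but the answer is still negative. Let chance reveal the binary digits of a uniform number $U\in[1,2]$, and let a single player guess each digit before it is revealed. At the first wrong guess the player receives $U$ rounded down to the digits revealed so far. This payment is a dyadic rational not exceeding $U$. By naming the digits of $\lambda$, the player receives at least $\lambda$ whenever $U>\lambda$, so the value is $2-\lambda$ on $[1,2]$. This is the classical simulation of a biased coin from fair bits (Knuth and Yao, 1976). It uses two actions and continues with probability $1/2$, and we show that the product of these two numbers is critical.

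Our second motivation is computational. The error bounds of Wen et al. are uniform in the threshold. They do not tell how many thresholds are needed to tabulate the value, or whether the jumps seen in the truncated games account for its whole variation.

Our contributions are as follows. All of them assume almost sure entry into the target set.

First, we write the value as the tail function of a probability measure, the *value distribution*. We bound its continuous mass by a capacity that depends only on the transition probabilities (Theorem 3.3). Conversely, for any transition probabilities, every distribution with compact support in $(0,\infty)$ that obeys this bound is realized by history-dependent rewards and a random last payment (Theorem 4.4).

Second, we determine all value distributions of games with at most $k_1$ and $k_2$ actions under the conditions used in the algorithm of Wen et al. These are a Lyapunov condition with rate $\rho$, finite sublevel sets and a finite initial moment. The value distributions are exactly the purely atomic distributions on $[0,\infty)$ if $k_1k_2\rho\le1$, and all distributions on $[0,\infty)$ if $k_1k_2\rho>1$ (Theorem 4.5).

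Third, we show that the continuous mass is the measure of the set of values available to the designer. Under the same conditions it is also the limiting total variation error of the truncations (Theorem 5.2). For $k_1k_2\rho<1$ and boundedly many successors, we bound the size of a table of the value, with the best possible exponent (Theorem 5.3).

Finally, we show that a continuous part can occur with state-dependent rewards and very simple dynamics. For a stable queue with ten service modes, we compute the value on an interval of thresholds and find a strictly decreasing singular function (Proposition 6.1).

Section 2 sets out the model, and Section 3 gives the assumptions and the domination theorem. Section 4 characterizes the value distributions. Section 5 treats finite approximation, and Section 6 contains the example.

## 2. Game Model

For a finite measure $m$ on $\mathbb R$, write $\bar m(\lambda):=m([\lambda,\infty))$. Let $m^c$ be the part of $m$ that remains after its atoms are removed, and call $c(m):=m^c(\mathbb R)$ its *continuous mass*. We say that $m$ is *purely atomic*, and $\bar m$ is a *pure jump function*, if $c(m)=0$. The Dirac measure at $x$ is $\delta_x$, so that $m*\delta_x$ is the translate of $m$ by $x$. The value of a matrix game in which the row player maximizes is $\operatorname{val}[\cdot]$.

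We use the model of Wen et al. (2026),
$$\mathcal G=\{S,D,(A(i),B(i))_{i\in S},p,r,g^1,g^2\}.$$
The state space $S$ is countable, $D\subset S$ is the target set, and $D^c:=S\setminus D$. The action sets $A(i)$ of player 1 and $B(i)$ of player 2 are finite and nonempty. The transition probabilities are $p(j|i,a,b)$. The rewards satisfy $r(i,a,b)>0$ for $i\in D^c$, and the terminal rewards are $g^1,g^2:S\to[0,\infty)$.

A strategy of player $k$ consists of a randomized history-dependent policy and a stopping time $\tau^k$. At each time $t$ the players choose actions $a_t,b_t$ simultaneously, and the state moves from $i_t$ according to $p(\cdot|i_t,a_t,b_t)$. Let $\tau_D:=\inf\{t:i_t\in D\}$ and $\tau:=\tau_D\wedge\tau^1\wedge\tau^2$. The total reward is
$$X:=\sum_{t<\tau}r(i_t,a_t,b_t)+\mathbf 1_{\{\tau<\tau_D\}}\big(\mathbf 1_{\{\tau^1\le\tau^2\}}g^1(i_\tau)+\mathbf 1_{\{\tau^2<\tau^1\}}g^2(i_\tau)\big).$$

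Given an initial distribution $\nu$ and a threshold $\lambda>0$, player 1 maximizes the probability of $\{X\ge\lambda\}$ and player 2 minimizes it. The value is denoted by $J^*_\nu(\lambda)$. A Nash equilibrium at $\lambda$ is a pair of optimal strategies. Both players know $\lambda$, so the equilibrium may change with it. Our aim is to describe the function $\lambda\mapsto J^*_\nu(\lambda)$.

## 3. Assumptions and Domination Theorem

The following assumption is in force throughout.

**Assumption 3.1.** For every initial state and every pair of policies, $\tau_D<\infty$ almost surely.

It holds under the *Lyapunov condition* (Wen et al., 2026, Proposition 3.1). This requires a function $w:D^c\to[1,\infty)$ and a rate $\rho\in(0,1)$ such that
$$\sum_{j\in D^c}p(j|i,a,b)w(j)\le\rho w(i)\qquad\text{for all }i\in D^c,\ a\in A(i),\ b\in B(i).\tag{1}$$
For their algorithm, Wen et al. also require $\nu(w):=\sum_{i\in D^c}\nu(i)w(i)<\infty$ and the *finite-sublevel condition*
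$$\{i\in D^c:w(i)\le n\}\text{ is finite for every }n.\tag{2}$$

Let $\mathcal U$ be the set of functions $u:S\times\mathbb R\to[0,1]$ with $u(i,\lambda)=1$ for $\lambda\le0$, and $u(i,\lambda)=0$ for $i\in D$, $\lambda>0$. The Shapley operator $\mathcal L$ on $\mathcal U$ leaves the values on $D$ unchanged. For $i\in D^c$ it is given by
$$\mathcal Lu(i,\lambda):=\max\big\{\mathbf 1_{\{g^1(i)\ge\lambda\}},\min\{\mathbf 1_{\{g^2(i)\ge\lambda\}},\mathcal Tu(i,\lambda)\}\big\},$$
where
$$\mathcal Tu(i,\lambda):=\operatorname{val}\Big[\sum_{j\in S}p(j|i,a,b)\,u(j,\lambda-r(i,a,b))\Big]_{a,b}.$$

**Proposition 3.1** (Wen et al., 2026, Theorem 4.1). *The iterates of $\mathcal L$ started from the smallest and from the largest element of $\mathcal U$ converge monotonically to the same function $u_*$, and $u_*=\mathcal Lu_*$. For every $\lambda>0$ a Nash equilibrium exists, and $J^*_\nu(\lambda)=\sum_i\nu(i)u_*(i,\lambda)$.*

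The cited theorem is stated on the thresholds reachable from a given initial one. The iterates do not depend on that initial threshold, so it gives the statement above. Since $\mathcal L$ is monotone, $u_*$ is its only fixed point in $\mathcal U$.

**Lemma 3.2.** *For each $i\in S$ there is a probability measure $\mu_i$ with $\bar\mu_i=u_*(i,\cdot)$. Either $\mu_i=\delta_0$, or $\mu_i$ has compact support in $(0,\infty)$.*

*Proof.* For $i\in D$ take $\mu_i=\delta_0$. The largest element of $\mathcal U$ is nonincreasing and left-continuous in $\lambda$, and $\mathcal L$ preserves these properties by dominated convergence. For nonincreasing functions, left-continuity is the same as upper semicontinuity, so it passes to the decreasing limit $u_*$. For $i\in D^c$ we have $u_*(i,\lambda)=0$ when $\lambda>g^1(i)\vee g^2(i)$. Thus $\mu_i$ exists and has bounded support.

If $g^2(i)=0$, then $\mu_i=\delta_{g^1(i)}$. Otherwise $u_*(i,\lambda)=1$ for all $\lambda$ up to the positive number $g^2(i)\wedge\min_{a,b}r(i,a,b)$. ∎

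We call $\mu_i$ and $\mu_\nu:=\sum_i\nu(i)\mu_i$ the *value distributions*, so that $J^*_\nu=\bar\mu_\nu$ on $(0,\infty)$.

To bound their continuous mass, define for $f:D^c\to[0,1]$
$$\mathcal Mf(i):=\sum_{a\in A(i)}\sum_{b\in B(i)}\sum_{j\in D^c}p(j|i,a,b)f(j).$$
This operator sums over the action pairs instead of averaging over them. Put $\kappa_0:=1$ and $\kappa_{t+1}:=1\wedge\mathcal M\kappa_t$. This sequence decreases, and we call its limit $\kappa$ the *capacity*. Dominated convergence gives
$$\kappa=1\wedge\mathcal M\kappa.\tag{3}$$

**Theorem 3.3 (Domination Theorem).** *For every $i\in D^c$,*
$$\mu_i\le\delta_{g^1(i)}+\delta_{g^2(i)}+\sum_{a,b}\sum_{j\in S}p(j|i,a,b)\,\mu_j*\delta_{r(i,a,b)},\tag{4}$$
$$\mu_i^c\le\sum_{a,b}\sum_{j\in D^c}p(j|i,a,b)\,\mu_j^c*\delta_{r(i,a,b)}.\tag{5}$$
*Consequently, $c(\mu_i)\le\kappa(i)$.*

*Proof.* The map $(x_1,x_2,(y_{ab}))\mapsto\max\{x_1,\min\{x_2,\operatorname{val}[y_{ab}]\}\}$ is $1$-Lipschitz in the maximum norm. So when its arguments decrease, it decreases by at most the sum of their decrements. Applying this to $u_*=\mathcal Lu_*$ at two thresholds $\lambda<\lambda'$ gives (4) on $[\lambda,\lambda')$. Both sides are finite measures, so (4) holds on all Borel sets by the monotone class theorem.

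Restricting (4) to the complement of the countably many atoms of its right side gives (5). Taking total masses, the function $f(i):=c(\mu_i)$ satisfies $f\le1\wedge\mathcal Mf$. By induction, $f\le\kappa_t$ for every $t$. ∎

**Corollary 3.4.** *All value distributions of $\mathcal G$ are purely atomic in each of the following cases.*

*(a) The rewards on $D^c$ are bounded below by some $r_0>0$. This includes every game with $D^c$ finite.*

*(b) Condition (1) holds, $|A(i)||B(i)|\le K$ on $D^c$, and $K\rho<1$.*

*(c) Conditions (1) and (2) hold, $|A(i)||B(i)|\le K$ on $D^c$, and $K\rho=1$.*

*Proof.* (a) If all $\mu_j^c$ vanish on $(-\infty,x)$, then by (5) they all vanish on $(-\infty,x+r_0)$. Start from $x=0$ and iterate.

(b), (c) Let $f(i):=\int e^{-x}\mu_i^c(dx)\in[0,1]$ and $s:=\sup_{D^c}f/w$. By (5) and (1),
$$f(i)/w(i)\le K\rho\,s\exp\big(-\min_{a,b}r(i,a,b)\big).$$
In case (b) this gives $s\le K\rho s$, so $s=0$. In case (c), suppose $s>0$. Since $f/w\le1/w$, condition (2) shows that the supremum is attained. At a maximizing state the display gives $s<s$, a contradiction. ∎

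**Remark 3.5.** (a) If the players can only quit, so that each has one action, then $\kappa_t(i)=\mathbb P_i(\tau_D>t)\to0$. Thus quitting alone never produces a continuous part.

(b) The recursion for $\kappa$ computes the largest flow to infinity in the tree of paths, when each path may carry at most the product of its transition probabilities. Such flows are familiar from Lyons (1990). We use only (3).

## 4. Characterization of the Value Distributions

In this section we show that the capacity is the only obstruction. By Corollary 3.4(a), this cannot hold if the rewards must be functions of a given state variable. We therefore keep the dynamics and let the rewards depend on the history.

Call a non-target state *closing* if each player has one action there and the next state belongs to the target set with probability one. Fix $i_0\in D^c$. Let $\mathbb H$ be the set of paths $h=(i_0,a_0,b_0,\dots,i_t)$ that stay in $D^c$ and use transitions of positive probability. Write $|h|:=t$ and $i(h):=i_t$, and call the path $(i_0)$ the root.

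**Definition 4.1.** An *unfolding* of $\mathcal G$ from $i_0$ is a game whose states are the paths in $\mathbb H$, countably many closing states, and one target state. At $h$ the action sets are $A(i(h))$ and $B(i(h))$. Under $(a,b)$ the game moves to $(h,a,b,j)$ with probability $p(j|i(h),a,b)$ for $j\in D^c$, and the remaining probability $p(D|i(h),a,b)$ is distributed over the closing states. The positive rewards and the nonnegative terminal rewards are arbitrary.

An unfolding follows the dynamics of $\mathcal G$ until $\tau_D$ and ends one step later, so it satisfies Assumption 3.1.

The first lemma divides a distribution among the entries of a matrix game. Let $A,B$ be nonempty finite sets and let $m$ be a probability measure on $[\alpha,\beta]$. Partition $(\alpha,\beta]$ into possibly empty intervals $I_{ab}$, $(a,b)\in A\times B$, each open on the left and closed on the right. Obtain $m_{ab}$ from $m$ as follows:

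- leave $m$ unchanged on $I_{ab}\cup\{\alpha\}$;
- move the mass of each $I_{ab'}$ with $b'\ne b$ to the right endpoint of that interval;
- move the mass of each $I_{a'b'}$ with $a'\ne a$ to the left endpoint of that interval.

**Lemma 4.2.** *We have $c(m_{ab})=m^c(I_{ab})$ and $\operatorname{val}[\bar m_{ab}(\lambda)]=\bar m(\lambda)$ for every $\lambda\in\mathbb R$.*

*Proof.* The first claim is immediate, and so is the second for $\lambda\notin(\alpha,\beta]$. Let $\lambda\in I_{a^*b^*}$. Every other nonempty interval has either both endpoints below $\lambda$ or both endpoints at least $\lambda$. Moving its mass to an endpoint therefore does not change the mass of $[\lambda,\infty)$.

Hence only the treatment of $I_{a^*b^*}$ matters. Its mass stays in place under $(a^*,b^*)$, moves right under $(a^*,b)$ with $b\ne b^*$, and moves left under $(a,b^*)$ with $a\ne a^*$. Thus
$$\bar m_{ab^*}(\lambda)\le\bar m_{a^*b^*}(\lambda)=\bar m(\lambda)\le\bar m_{a^*b}(\lambda)\qquad\text{for all }a,b,$$
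and $(a^*,b^*)$ is a saddle point. ∎

The second lemma assembles such matrix games into an unfolding.

**Lemma 4.3.** *Let $0<\alpha<\beta$. Suppose that each $h\in\mathbb H$ carries a probability measure $m_h$ on $[\alpha,\beta]$, and each $(h,a,b)$ a purely atomic probability measure $\zeta_{hab}$ on $[\alpha,\beta]$. Put*
$$m_{hab}:=\sum_{j\in D^c}p(j|i(h),a,b)\,m_{(h,a,b,j)}+p(D|i(h),a,b)\,\zeta_{hab}.\tag{6}$$
*If $\operatorname{val}[\bar m_{hab}(\lambda)]=\bar m_h(\lambda)$ for all $h$ and $\lambda$, then some unfolding has value distribution $m_{(i_0)}$ at the root. Its closing states are the tuples $(h,a,b,x)$ with $x$ an atom of $\zeta_{hab}$.*

*Proof.* From $h$ under $(a,b)$, move to $(h,a,b,x)$ with probability $p(D|i(h),a,b)\zeta_{hab}(\{x\})$. Let $R_t:=\alpha(1-2^{-t})$. Assign the reward $R_{|h|+1}-R_{|h|}$ at $h$ and the reward $x-R_{|h|+1}$ at $(h,a,b,x)$. Both are positive. Take $g^1\equiv0$ and $g^2\equiv\beta$, and define
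$$v(h,\lambda):=\bar m_h(\lambda+R_{|h|}),\qquad v((h,a,b,x),\lambda):=\mathbf 1_{\{\lambda+R_{|h|+1}\le x\}}.$$
With the prescribed values at the target state, $v\in\mathcal U$, because $R_t<\alpha$.

By (6), the matrix defining $\mathcal Tv(h,\lambda)$ has entries $\bar m_{hab}(\lambda+R_{|h|})$. Hence $\mathcal Tv=v$ at $h$. The same identity is immediate at closing states. Since $v=1$ for $\lambda\le0$ and $v=0$ for $\lambda>\beta$, it follows that $\mathcal Lv=v$. Uniqueness of the fixed point gives $v=u_*$. ∎

**Theorem 4.4.** *Let $i_0\in D^c$, and let $m$ be a probability measure with compact support in $(0,\infty)$. Then $m$ is the value distribution at the root of some unfolding of $\mathcal G$ from $i_0$ if and only if $c(m)\le\kappa(i_0)$.*

*Proof.* In any unfolding, (5) shows that closing states have continuous mass zero. Applying (5) at $h$ and using induction on $t$, we get $c(\mu_h)\le\kappa_t(i(h))$ for all $h$ and $t$. This proves necessity.

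For sufficiency, choose $0<\alpha<\beta$ with $m([\alpha,\beta])=1$ and put $m_{(i_0)}:=m$. We construct the measures of Lemma 4.3 recursively, keeping
$$c(m_h)\le\kappa(i(h)).\tag{7}$$
Given $m_h$, let $y_{ab}:=\sum_{j\in D^c}p(j|i(h),a,b)\kappa(j)$. By (3) and (7), $c(m_h)\le\sum_{a,b}y_{ab}$. The distribution function of $m_h^c$ is continuous, so the intervals $I_{ab}$ can be chosen with $m_h^c(I_{ab})\le y_{ab}$ for all $a,b$.

Apply Lemma 4.2 to $m_h$ and fix $(a,b)$. The resulting measure can be written as
$$m_{ab}=\theta y_{ab}\,\xi+(1-\theta y_{ab})\,\zeta,\qquad\theta\in[0,1],$$
where $\xi$ is an atomless and $\zeta$ a purely atomic probability measure on $[\alpha,\beta]$. A measure with coefficient zero is chosen arbitrarily. Set
$$\zeta_{hab}:=\zeta,\qquad m_{(h,a,b,j)}:=\theta\kappa(j)\,\xi+(1-\theta\kappa(j))\,\zeta.$$
Then (7) holds at $(h,a,b,j)$, and the mixture (6) equals $m_{ab}$. Lemmas 4.2 and 4.3 complete the proof. ∎

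By Lemma 3.2, the support condition excludes only the value distribution $\delta_0$.

We now come to the dichotomy. For integers $k_1,k_2\ge1$ and $\rho\in(0,1)$, let $\mathcal V(k_1,k_2,\rho)$ be the set of value distributions $\mu_\nu$ of all games with $|A(i)|\le k_1$ and $|B(i)|\le k_2$ for which some $w$ satisfies (1), (2) and $\nu(w)<\infty$.

**Theorem 4.5.**

*(a) If $k_1k_2\rho\le1$, then $\mathcal V(k_1,k_2,\rho)$ is the set of purely atomic probability measures on $[0,\infty)$.*

*(b) If $k_1k_2\rho>1$, then $\mathcal V(k_1,k_2,\rho)$ is the set of all probability measures on $[0,\infty)$.*

*Proof.* Every probability measure $\zeta$ on a countable set admits a function $\chi\ge1$ with finite sublevel sets and $\int\chi\,d\zeta\le2$. Indeed, take finite sets $E_n$ increasing to the whole set with $\zeta(E_n^c)\le2^{-n}$, and let $\chi:=1+\sum_{n\ge1}\mathbf 1_{E_n^c}$. We call $\chi$ a *weight* for $\zeta$.

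(a) Every member is purely atomic by Corollary 3.4. Conversely, let $m$ be purely atomic. Let $0$ be the target state, and make each positive atom $x$ a closing state with reward $x$, $g^1(x)=0$ and $g^2(x)=x$. Take $\nu=m$ and let $w$ be a weight for $m$. Then all conditions hold and $\mu_\nu=m$.

(b) Put $K:=k_1k_2$, so that $K\ge2$. Consider the game with one non-target state, with $k_1$ and $k_2$ actions, which stays at that state with probability $1/K$ under every action pair. Its capacity is $1$. Hence the proof of Theorem 4.4 realizes any $m$ with compact support in $(0,\infty)$ by an unfolding of the form given in Lemma 4.3.

Choose $\vartheta\in(1,K\rho)$ and $L\ge1$ with $\vartheta/K+2/L\le\rho$. Let $\chi_{hab}$ be a weight for $\zeta_{hab}$, and put
$$w(h):=L\vartheta^{|h|},\qquad w(h,a,b,x):=\vartheta^{|h|}\chi_{hab}(x).$$
At $h$ the left side of (1) is at most $L\vartheta^{|h|+1}/K+2\vartheta^{|h|}\le\rho w(h)$. At a closing state it is zero. There are finitely many paths of each length and $\vartheta>1$, so (2) holds too.

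Now let $m$ be arbitrary. For each $k\in\mathbb Z$ with $m((2^k,2^{k+1}])>0$, realize the conditional law of $m$ on this interval as above. Take the union of these games, disjoint except for a common target state. Let $\nu$ give mass $m((2^k,2^{k+1}])$ to the $k$th root and mass $m(\{0\})$ to the target state. Then $\mu_\nu=m$. Finally, take a weight for $\nu$ on these states, and multiply $w$ on each component by the weight of its root. The resulting function satisfies (1), (2) and $\nu(w)\le2L$. ∎

**Remark 4.6.** With two actions per player, the critical rate is $\rho=1/4$. If only one player has a choice, between two actions, it is $\rho=1/2$. Part (b) covers absolutely continuous laws, singular laws and their mixtures with atoms. All matrix games in its proof have pure saddle points, so randomized actions are not the source of the continuous part.

## 5. Truncated Games and Finite Approximation in the Threshold

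Fix $\nu$, and write $\mu:=\mu_\nu$ and $c:=c(\mu)$. Let $N(\epsilon)$ be the least number of intervals into which $(0,\infty)$ can be partitioned so that $J^*_\nu$ varies by at most $\epsilon$ on each. It measures the size of a table of the value.

Under (1), the truncated game $\mathcal G_n$ is obtained by adding $\{i\in D^c:w(i)>n\}$ to the target set. Let $\mu^{(n)}$ be its value distribution. If $\nu(w)<\infty$, Theorem 5.4(a) of Wen et al. (2026) states that
$$|\bar\mu(\lambda)-\bar\mu^{(n)}(\lambda)|\le9\nu(w)/n\qquad\text{for all }\lambda>0.\tag{8}$$
We consider the total variation distance $\|\mu-\mu^{(n)}\|:=\sup_C(\mu(C)-\mu^{(n)}(C))$, where $C$ ranges over the Borel sets.

### 5.1. The Role of the Continuous Mass

**Lemma 5.1.** *For every finite set $E\subset\mathbb R$ and every $\epsilon>0$,*
$$c/\epsilon\le N(\epsilon)\le1+|E|+\mu(E^c)/\epsilon.\tag{9}$$
*If (1), (2) and $\nu(w)<\infty$ hold, then also*
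$$c\le\|\mu-\mu^{(n)}\|\le\mu(E^c)+18\nu(w)|E|/n.\tag{10}$$

*Proof.* An interval on which $\bar\mu$ varies by at most $\epsilon$ has $\mu^c$-measure at most $\epsilon$. This gives the lower bound in (9). For the upper bound, let $m$ be the restriction of $\mu$ to $E^c$. The level sets of $\lfloor\bar m/\epsilon\rfloor$ form at most $1+\mu(E^c)/\epsilon$ intervals. The function $\bar\mu-\bar m$ is constant on each of $|E|+1$ intervals covering $\mathbb R$. The common refinement of these two partitions gives the bound.

Under (2), the game $\mathcal G_n$ has finitely many non-target states, so $\mu^{(n)}$ is purely atomic by Corollary 3.4(a). This gives the lower bound in (10). By (8), the masses that $\mu$ and $\mu^{(n)}$ give to any point differ by at most $18\nu(w)/n$. Splitting $C$ into $C\cap E$ and $C\setminus E$ gives the upper bound. ∎

**Theorem 5.2.**

*(a) The set $\{J^*_\nu(\lambda):\lambda>0\}$ has Lebesgue measure $c$.*

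*(b) The thresholds at which a given strategy pair is a Nash equilibrium form a $\mu^c$-null set. Hence some countable family of strategy pairs contains an equilibrium for $\mu$-almost every $\lambda>0$ if and only if $c=0$.*

*(c) $\epsilon N(\epsilon)\to c$ as $\epsilon\downarrow0$.*

*(d) If (1), (2) and $\nu(w)<\infty$ hold, then $\|\mu-\mu^{(n)}\|\to c$ as $n\to\infty$.*

*Proof.* (a) For a probability measure $m$ on $[0,\infty)$ and $s\in(0,1)$, put $Q(s):=\max\{\lambda:\bar m(\lambda)\ge s\}$. Then $Q$ maps Lebesgue measure to $m$, and
$$\bar m(Q(s)+)\le s\le\bar m(Q(s)).\tag{11}$$
Thus every $s$ outside the jump intervals $[\bar m(x+),\bar m(x)]$ of the atoms $x$ is a value of $\bar m$, while no interior point of a jump interval is. These intervals have disjoint interiors and total length $1-c(m)$. The range of $\bar m$ is therefore a Borel set of measure $c(m)$. Take $m=\mu$.

(b) Under a fixed strategy pair, $X$ is almost surely determined by one of countably many finite histories. Its law is purely atomic, so the range $Z$ of its tail function is Lebesgue-null by the proof of (a). If the pair is an equilibrium at $\lambda$, then $\bar\mu(\lambda)\in Z$. Taking $m=\mu$ in (11), we obtain
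$$\mu^c(\{\lambda:\bar\mu(\lambda)\in Z\})=\operatorname{Leb}\{s\in Z\cap(0,1):Q(s)\text{ is not an atom of }\mu\}=0.$$
So a countable family can suffice only if $c=0$. When $c=0$, one equilibrium for each positive atom suffices.

(c), (d) Take limits in Lemma 5.1 with $E$ fixed, and use $\inf_E\mu(E^c)=c$. ∎

In the setting of Theorem 4.5(a), therefore, almost no prescribed probability can be obtained exactly by tuning the threshold. In the setting of Theorem 4.5(b) there are games in which every probability in $(0,1)$ can be obtained. In those games every truncation is at total variation distance $1$ from the original game, in spite of (8).

### 5.2. Error Bounds below the Critical Rate

A *successor* of $(i,a,b)$ is a state $j$ with $p(j|i,a,b)>0$.

**Theorem 5.3.** *Let $K,d,d_0$ be positive integers with $Kd\ge2$. Suppose that (1) holds with $K\rho<1$ and that $|A(i)||B(i)|\le K$ on $D^c$. Suppose also that each $(i,a,b)$ with $i\in D^c$ has at most $d_0$ closing successors and at most $d$ other successors in $D^c$. Let $\nu=\delta_{i_0}$ with $i_0\in D^c$, and put*
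$$\gamma:=\frac{\log(Kd)}{\log(d/\rho)}\in(0,1).$$

*(a) There is a constant $C$, depending only on $K,d,d_0,\rho$, such that*
$$N(\epsilon)\le C\,(w(i_0)/\epsilon)^\gamma\qquad\text{for }0<\epsilon<1.$$
*If (2) also holds, then $\|\mu-\mu^{(n)}\|\le Cw(i_0)\,n^{\gamma-1}$ for all $n\ge1$.*

*(b) If $d_0\ge K+1$, the exponent in the bound for $N$ is best possible. For each $\gamma'<\gamma$ there are $\epsilon_n\to0$ and a sequence of finite games satisfying the hypotheses, with a common value of $w(i_0)$, along which $\epsilon_n^{\gamma'}N(\epsilon_n)\to\infty$.*

*Proof.* (a) Consider the tree of those paths in $\mathbb H$ that do not move to a closing state. For such a path $h$, let $p(h)$ be the product of its transition probabilities and $R(h)$ the sum of its rewards. Put
$$W(h):=p(h)w(i(h)),\qquad\eta_h:=p(h)\,\mu_{i(h)}*\delta_{R(h)}.$$
Below, $h'$ ranges over the children of $h$ in this tree.

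By (4), the value distribution at a closing state is carried by at most three points. Applying (4) at $i(h)$ therefore gives
$$\eta_h\le\eta'_h+\sum_{h'}\eta_{h'},\tag{12}$$
where the measure $\eta'_h$ is carried by at most $2+K(1+3d_0)$ points.

By (1), $W(h')\le\rho W(h)$. Moreover, (1) and the concavity of $x\mapsto x^\gamma$ give
$$\sum_{h'}W(h')^\gamma\le Kd\,(\rho W(h)/d)^\gamma=W(h)^\gamma.$$
It follows that $\sum_{h\in Y}W(h)^\gamma\le w(i_0)^\gamma$ whenever no path in $Y$ properly extends another. For each $k\ge0$, the set $\{h:\epsilon\rho^{-k}<W(h)\le\epsilon\rho^{-k-1}\}$ has this property. Summing over $k$, the set $T:=\{h:W(h)>\epsilon\}$ satisfies
$$|T|\le\frac{(w(i_0)/\epsilon)^\gamma}{1-\rho^\gamma}.$$

The set $T$ contains the root and is closed under taking prefixes. Apply (12) successively at all its members. This bounds $\mu$ by $\sum_{h\in T}\eta'_h$ plus at most $Kd|T|$ measures $\eta_{h'}$ with $h'\notin T$. Each of the latter has mass $p(h')\le W(h')\le\epsilon$. Hence there is a set $E$ with
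$$|E|\le(2+K+3Kd_0)|T|,\qquad\mu(E^c)\le Kd|T|\epsilon.$$
The first bound now follows from (9). For $n>w(i_0)$, the second follows from (10) with $\epsilon=w(i_0)/n$. For $n\le w(i_0)$ it is trivial once $C\ge1$.

(b) Choose $\rho'\in(0,\rho)$ with $\gamma'':=\log(Kd)/\log(d/\rho')>\gamma'$, and fix $n\ge1$. Take a game with $K$ action pairs and layers $0,\dots,n$ of $d$ states each, starting in layer $0$. From layer $t<n$ it moves to each state of the next layer with probability $\rho'/d$, and otherwise to the target set. From layer $n$ it enters the target set.

We apply Lemma 4.3 with $[\alpha,\beta]=[1,2]$. Put $c_t:=(1-\rho')(K\rho')^{n-t}$, so that $c_t\le1-\rho'$ and $\rho'c_{t+1}=c_t/K$. For $|h|=t$ we take
$$m_h:=(1-c_t)\delta_1+c_t\,\mathrm{Unif}(Y_h),$$
where $Y_h\subset(1,2]$ has $(Kd)^{n-t}$ points. The set at the root is arbitrary.

For $t<n$, choose the intervals $I_{ab}$ to contain equally many points of $Y_h$. Divide $Y_h\cap I_{ab}$ equally among the $d$ children reached under $(a,b)$. With $m_{ab}$ from Lemma 4.2, the two relations for $c_t$ show that
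$$m_{ab}-\frac{\rho'}d\sum_jm_{(h,a,b,j)}$$
is a nonnegative measure of mass $1-\rho'$, carried by the point $1$ and at most $K-1$ endpoints. Let $\zeta_{hab}$ be its normalization. For $t=n$, let $\zeta_{hab}:=m_h$, which has two atoms.

The resulting unfolding is finite and has the required numbers of successors. It satisfies (1) with $w=1/(\rho-\rho')$ on paths and $w=1$ on closing states. Its value distribution has $(Kd)^n$ atoms in $(1,2]$, each of mass $2\epsilon_n:=(1-\rho')(\rho'/d)^n$. No two of them lie in an interval on which the value varies by at most $\epsilon_n$. Therefore
$$N(\epsilon_n)\ge(Kd)^n=\Big(\frac{1-\rho'}{2\epsilon_n}\Big)^{\gamma''},$$
which proves (b). ∎

**Remark 5.4.** Monotonicity alone gives $N(\epsilon)\le1+1/\epsilon$. For every $d$, the exponent $\gamma$ tends to $1$ exactly as $K\rho$ tends to $1$. Beyond that point the trivial bound is asymptotically attained in the class of Theorem 4.5(b), by Theorem 5.2(c).

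## 6. An Example

The games of Section 4 record the whole history in their state. We now find a continuous part in a birth–death queue whose transition probabilities do not depend on the queue length. It is a variant of Example 7.1 of Wen et al. (2026), with ten service modes and one arrival mode in place of two of each.

### Example 6.1 (A controlled queueing system)

Let $S=\{0,1,\dots\}$ and $D=\{0\}$. Player 1 chooses a service mode $a\in\{0,\dots,9\}$. Player 2 has one action and decides only when to quit. Put
$$q:=\tfrac{21}{20},\qquad\omega_a:=q^a\Big/\sum_{k=0}^9q^k.$$
Direct calculation gives $\omega_0<0.08$, $\omega_9<1/8$ and $q^{10}<2$. For $i\ge1$, let
$$p(i+1|i,a)=\tfrac14,\qquad p(i|i,a)=4\omega_a,\qquad p(i-1|i,a)=\tfrac34-4\omega_a,$$
$$r(i,a)=10^{-i}\big(450+\tfrac a{10}\big),\qquad g^2(i)=1002\cdot10^{-i},\qquad g^1(i)=g^2(i+1).$$

All data are rational, so the total reward is rational. Every service probability exceeds the arrival probability. Conditions (1) and (2) hold with $w(i)=\vartheta^i$ for any $\vartheta\in(1,3-16\omega_9)$, because the left side of (1) is at most
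$$w(i)\Big[1+(\vartheta-1)\Big(\frac14-\frac{3/4-4\omega_9}{\vartheta}\Big)\Big]$$
and the bracket is less than $1$.

Let $F$ be the distribution function of $\sum_{k\ge1}\xi_k10^{-k}$, where the digits $\xi_k$ are independent with law $(\omega_a)$. It is continuous and strictly increasing on $[0,1]$, and it is singular by the law of large numbers (compare Salem, 1943). Put $\ell_0:=1/(4(1-\omega_0))$, so that $\ell_0<0.3$.

**Proposition 6.1.** *For every $i\ge2$ and $y\in[0,1]$,*
$$u_*\big(i,10^{-i}(1001+y)\big)=1-\ell_0\Big(1+\frac{F(y)}{20}\Big).$$

*Proof.* **Step 1: removing the queue length.** For $i\ge2$, put $\ell_i(z):=1-u_*(i,10^{-i}z)$. This function is nondecreasing. It equals $0$ for $z\le100.2$ and $1$ for $z>1002$. For $z$ between these numbers, a service completion leaves a threshold of at most $g^2(i)=g^1(i-1)$, where $u_*(i-1,\cdot)=1$. With $z_a:=z-450-a/10$, the Shapley equation becomes
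$$\ell_i(z)=\min_a\big\{\tfrac14\ell_{i+1}(10z_a)+4\omega_a\ell_i(z_a)\big\},\qquad100.2<z\le1002.\tag{13}$$
Since $\frac14+4\omega_a<\frac34$, the number $\sup_{i\ge2}\sup_z|\ell_i(z)-\ell_{i+1}(z)|$ is at most $\frac34$ of itself. Hence all $\ell_i$ with $i\ge2$ equal one function $\ell$.

**Step 2: a functional equation.** Choosing $a=9$ in (13) shows that $\ell(z)=0$ for $z\le450.9$. For $450.9<z\le901.8$, the choice $a=9$ minimizes the first term in (13) and makes the second zero. Thus
$$\ell(z)=\tfrac14\ell\big(10(z-450.9)\big)\qquad\text{for }z\le901.8.\tag{14}$$
Put $f(y):=\ell(1001+y)$, so that $f(y)=1$ for $y>1$. If $z=1001+y$ with $y\in[-200,1]$, then $z_a\in[350.1,552]$. Hence $\ell(10z_a)=1$, and (14) gives $\ell(z_a)=\frac14f(10y-a)$. Substituting in (13), we obtain
$$f(y)=\tfrac14+\min_a\omega_af(10y-a),\qquad-200\le y\le1.\tag{15}$$

**Step 3: a subsolution.** Define
$$\psi(y):=\begin{cases}\ell_0(1+y/200)^+,&y\le0,\\ \ell_0(1+F(y)/20),&0\le y\le1,\\ 1,&y>1.\end{cases}$$
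Let $y=(a^*+t)/10$ with $a^*\in\{0,\dots,9\}$ and $t\in[0,1]$. Then
$$F(y)=\sum_{a<a^*}\omega_a+\omega_{a^*}F(t),\qquad\frac1{20}\sum_{a<a^*}\omega_a=\omega_{a^*}-\omega_0.$$
Since $\ell_0(1-\omega_0)=\frac14$, these identities give
$$\psi(y)=\tfrac14+\omega_{a^*}\psi(t).\tag{16}$$
We claim that
$$\psi(y)\le\tfrac14+\omega_a\psi(10y-a)\qquad\text{for all }a\text{ and }y\in[-200,1].\tag{17}$$

First let $y\in(0,1]$, and choose $a^*$ so that $t\in(0,1]$. By (16), we need $\omega_a\psi(10y-a)\ge\omega_{a^*}\psi(t)$. For $a=a^*$ this is an equality. For $a<a^*$ we have $10y-a>1$, and
$$\omega_a\ge\omega_0\ge\omega_0q^{10}\ell_0\ge\omega_{a^*}\psi(t).$$
For $a=a^*+k$ with $k\ge1$, note that $F(t)\le t$, because the increasing weights make each digit stochastically larger than a uniform digit. Using $1+k/20\le q^k<2$, we get
$$q^k\Big(1-\frac{k-t}{200}\Big)\ge1+\frac k{20}-\frac{k-t}{100}\ge1+\frac t{20}\ge1+\frac{F(t)}{20},$$
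which is the required inequality.

Now let $y=-200s$ with $s\in[0,1]$. Then (17) reads
$$\omega_0-s\le\omega_a(1-10s-a/200)^+.$$
This is trivial if $s\ge\omega_0$. Otherwise $v:=1-10s>1/5$, and $\omega_0-s\le\omega_0v$ because $10\omega_0<1$. Moreover,
$$q^a\Big(v-\frac a{200}\Big)\ge v+\frac{va}{20}-\frac a{100}\ge v.$$
Multiplying by $\omega_0$ completes the proof of (17).

**Step 4: comparison.** Outside $[-200,1]$ we have $\psi\le f$. By (15) and (17), the number $\Delta_1:=\sup_{\mathbb R}(\psi-f)^+$ therefore satisfies $\Delta_1\le\omega_9\Delta_1$, so it is zero. Choosing $a=a^*$ in (15) and using (16), the number $\Delta_2:=\sup_{[0,1]}(f-\psi)^+$ satisfies $\Delta_2\le\omega_9\Delta_2$, so it is zero too. Hence $f=\psi$ on $[0,1]$. ∎

With two customers at the start, the value thus falls continuously from about $0.7284$ to about $0.7148$ as the threshold runs through $[10.01,10.02]$. It is strictly decreasing there, and its derivative vanishes almost everywhere. The continuous mass is at least $\ell_0/20>0.013$. By Lemma 5.1 and Theorem 5.2, every truncation has total variation error greater than $0.013$, and no countable family of strategy pairs contains an equilibrium for every threshold in this interval.

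**Remark 6.2.** The construction uses $\sum_a\omega_a=1$, and stability requires $\omega_a<1/8$, so it needs at least nine service modes. We have not determined whether a continuous part can occur in the queue with two modes per player.

## References

Bertrand, N., Ghorpade, P., Rajasekaran, S., Rubin, S., Vardi, M.Y. (2026). The stochastic target discounted-sum problem. arXiv:2609.03670.

Dubins, L.E., Savage, L.J. (1965). *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill.

Huang, X., Guo, X., Peng, J. (2017). A probability criterion for zero-sum stochastic games. *Journal of Dynamics and Games* 4, 369–383.

Knuth, D.E., Yao, A.C. (1976). The complexity of nonuniform random number generation. In: Traub, J.F. (Ed.), *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 357–428.

Li, X., Zhong, H., Brandeau, M.L. (2022). Quantile Markov decision processes. *Operations Research* 70, 1428–1447.

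Lyons, R. (1990). Random walks and percolation on trees. *Annals of Probability* 18, 931–958.

Ohtsubo, Y. (2004). Optimal threshold probability in undiscounted Markov decision processes with a target set. *Applied Mathematics and Computation* 149, 519–532.

Salem, R. (1943). On some singular monotonic functions which are strictly increasing. *Transactions of the American Mathematical Society* 53, 427–439.

Shapley, L.S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences* 39, 1095–1100.

Wen, X., Guo, X., Guo, X., Zheng, Z. (2026). Approximation and error bounds for zero-sum stopping games with probability criteria. arXiv:2611.20428.

White, D.J. (1993). Minimizing a threshold probability in discounted Markov decision processes. *Journal of Mathematical Analysis and Applications* 173, 634–646.

Wu, C., Lin, Y. (1999). Minimizing risk models in Markov decision processes with policies depending on target values. *Journal of Mathematical Analysis and Applications* 231, 47–67.
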